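\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal column extension of binary sensing matrices: Clique decompositions of dense graphs of polynomial order via Euler Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary sensing matrices with $k$ ones per column and coherence at most $1/k$ can be built from Euler Squares and then enlarged by appending columns. We ask when such an extension can reach the exact maximum column size. For an absolute constant $C$, we show that it can for every $k\ge3$, every row size $m\ge k^{C}$ and every initial matrix with at most $m/k^{C}$ ones per row. This follows from our main theorem: a graph on $m$ vertices that satisfies the necessary divisibility conditions and has minimum degree at least $(1-k^{-C})m$ decomposes into cliques of size $k$. No further largeness assumption on $m$ is needed. We also show that the exponent cannot be smaller than $2$ when $m$ is polynomial in $k$. In particular, the known theorems that allow minimum degree $(1-a/k)m$, with $a>0$ fixed, need a threshold on $m$ of at least $\exp(\Omega(\sqrt k))$. As an application, every partial Euler Square of index $s,k$ embeds in an Euler Square of order at most $k^{O(1)}s$.
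\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Coherence, Binary sensing matrices, Euler Squares, Clique decompositions, Steiner systems.
\end{IEEEkeywords}

\section{Introduction}
Binary matrices are attractive in Compressed Sensing (CS) because they can be applied without multiplications. We call a binary matrix a \emph{$k$-matrix} if each column has $k$ ones and any two columns have inner product at most $1$. Its coherence is at most $1/k$, so it recovers signals whose sparsity is proportional to $k$. For a given row size $m$, one wants as many columns as possible.

Naidu, Jampana and Sastry \cite{NJS} obtained $k$-matrices of size $nk\times n^2$ from Euler Squares. They compared the column size with the bound $\binom m2/\binom k2$ and narrowed the gap by appending columns taken from smaller Euler Squares. This raises the question of when a given matrix can be extended all the way to the maximum. For CS the question matters when $k$ grows like a power of $m$. The general completion theorems of design theory do not cover this range, since they fix $k$ and let $m$ tend to infinity.

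The present work proves the following, where $k\ge3$ and $C,C'$ are absolute constants.
\begin{itemize}
\item Every graph on $m$ vertices that meets the divisibility conditions and has minimum degree at least $(1-k^{-C})m$ splits into cliques of size $k$ (Theorem~\ref{thm:main}).
\item For every $m\ge k^{C'}$, every $k$-matrix with $m$ rows and at most $m/k^{C'}$ ones per row extends to a $k$-matrix of exactly the maximum column size (Theorem~\ref{thm:ext}).
\item If $m$ is at least $k^4$ and at most $\exp(c_0\sqrt k)$, for an absolute $c_0>0$, and the complete graph $K_m$ meets the divisibility conditions, then the first statement fails for some graph of minimum degree $(1-O(k^{-2}\ln^2m))m$ (Theorem~\ref{thm:lower}).
\end{itemize}
For fixed $k$ and very large $m$, a vertex is known to be allowed a fraction of order $1/k$ of non-neighbours. The first and third statements show that for polynomial $m$ an inverse polynomial fraction is still allowed, but that it is at most about $1/k^2$.

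Section~\ref{sec:2} translates the problem into graph language and reviews earlier work. Section~\ref{sec:3} contains the construction and the column extension. Section~\ref{sec:4} compares the result with existing ones and proves the limitation. Section~\ref{sec:5} gives an application to partial Euler Squares, and Section~\ref{sec:6} concludes.

\section{Sparse recovery with binary matrices}\label{sec:2}

\subsection{On the equivalence between matrices and clique packings}
Let $\Phi$ be a $k$-matrix. Then $\Phi/\sqrt k$ has unit columns and coherence at most $1/k$. It therefore has the Restricted Isometry Property (RIP) of order $k'$ with constant $(k'-1)/k$ for every $k'\le k$ \cite{BDFKK}.

Regard the rows as the vertices of $K_m$. The supports of the columns are then edge-disjoint $k$-cliques. Appending columns means packing further $k$-cliques into the graph of uncovered pairs.

Throughout, $k\ge3$. A graph is \emph{decomposable} if its edges can be partitioned into $k$-cliques. An integer vector is \emph{null} if its entries are multiples of $k-1$ and their sum is a multiple of $k(k-1)$. A graph $G$ is \emph{divisible} if its degree vector $\deg G$ is null. Decomposable graphs are divisible, and deleting a divisible subgraph preserves divisibility. A decomposition of $K_m$ is a \emph{Steiner system} with block size $k$.

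A graph has \emph{deficiency} at most $\Delta$ if each vertex is non-adjacent to at most $\Delta$ other vertices. We write $\one_X$ for the indicator vector of $X$. Constants implied by $O(\cdot)$ are absolute.

\subsection{Existing constructions}
Algebraic constructions of binary sensing matrices for particular sizes include \cite{DeVore,AM,NJS,LV}. Wilson \cite{Wilson} proved that a divisible $K_m$ is decomposable for $m\ge m_0(k)$. Chang \cite{Chang} obtained $m_0(k)\le\exp\exp(k^{k^2})$, and Keevash's proof \cite{Keevash24} gives $m_0(k)\le\exp(O(k^7\ln k))$. The designs of Kuperberg, Lovett and Peled \cite{KLP} have polynomial size but cover each pair many times. For fixed $k$ and large $m$, the maximum column size was determined in \cite{CY,CCLW}.

The minimum degree problem goes back to Nash-Williams for triangles and to Gustavsson \cite{Gustavsson} for general $k$; see also \cite{Keevash14,BKLO}. By Glock, K\"uhn, Lo, Montgomery and Osthus \cite{GKLMO} and Montgomery \cite{Montgomery}, there is an absolute $a>0$ such that divisible graphs of minimum degree at least $(1-a/k)m$ are decomposable once $m$ is large in terms of $k$. Completion of partial designs in the same regime is studied in \cite{NSW}.

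Several ideas below come from earlier work. Weighting of designs is Wilson's technique \cite{Wilson}. Lemma~\ref{lem:part} is modelled on the product constructions of Rees \cite{Rees} for resolvable designs, and the exchanges in Lemma~\ref{lem:bic} resemble Ryser's interchanges \cite{Ryser}. The use of an algebraic template is due to Keevash \cite{Keevash14}. Breaking a leftover graph into small divisible parts is the principle of refined absorption of Delcourt and Postle \cite{DP}. The encoding in Section~\ref{sec:4} is in the spirit of Kleitman and Winston \cite{KW}.

\section{Euler Squares for constructing matrices of maximum column size}\label{sec:3}

\subsection{Euler Squares}
An Euler Square of index $n,j$ is an $n\times n$ array of $j$-ads obtained by superimposing $j$ mutually orthogonal Latin squares of order $n$. In any two positions, each ordered pair of symbols occurs in exactly one $j$-ad. Chowla, Erd\H os and Straus \cite{CES} proved that there are more than $\frac13n^{1/91}$ mutually orthogonal Latin squares of every sufficiently large order $n$. We may therefore fix an absolute integer $c\ge2$ such that
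\begin{quote}
an Euler Square of index $n,j$ exists whenever $j\ge2$ and $n\ge j^c$.
\end{quote}

Let $G[t]$ be obtained from $G$ by replacing each vertex by $t$ copies and each edge by a complete bipartite graph. Thus $K_j[t]$ is the complete $j$-partite graph with parts of size $t$, and an Euler Square of index $t,j$ partitions it into $j$-cliques. The join $G\vee F$ consists of disjoint copies of $G$ and $F$ and all edges between them.

Suppose that a graph is partitioned into cliques and that each vertex is replaced by a set, possibly empty. The resulting graph is partitioned into complete multipartite graphs, one for each clique. We call this \emph{weighting}. For $t\ge k^c$ we have
\begin{align}
&G\text{ decomposable}\ \Longrightarrow\ G[t]\text{ decomposable},\label{eq:infl}\\
&K_{k^a}[t]\text{ is decomposable for all }a\ge0.\label{eq:power}
\end{align}
The first statement follows by weighting. The second follows by induction, as $K_{k^a}[t]$ consists of $K_k[k^{a-1}t]$ and $k$ copies of $K_{k^{a-1}}[t]$.

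We also need sparse packings with prescribed degrees.

\begin{lemma}\label{lem:deg}
Let $\kappa\ge2$, and let $\Gamma$ have $N$ vertices and deficiency at most $\Delta$. Let $r_y\in\{1,\dots,R\}$ be given for each vertex $y$, with $\kappa\mid\sum r_y$. If $N>2\kappa R(\Delta+\kappa R)$, then $\Gamma$ contains edge-disjoint $\kappa$-cliques such that each $y$ lies in exactly $r_y$ of them.
\end{lemma}
\begin{proof}
Write each $y$ down $r_y$ times in succession, and deal this sequence cyclically into $\sum r_y/\kappa\ge R$ sets. This gives a list of $\kappa$-sets with the required degrees. A \emph{fault} is a set of the list together with a pair in it that is a non-edge or also lies in another set of the list. Choose a list with the required degrees and the fewest faults. Suppose that a set $A$ has a faulty pair containing $x$.

Call two vertices \emph{close} if they are equal, non-adjacent, or together in a set. A vertex is close to at most $\Delta+\kappa R$ vertices. So at most $\kappa(\Delta+\kappa R)$ vertices are close to a member of $A$, and at most $\kappa R(\Delta+\kappa R)$ lie in a set that has a member close to $x$. Take a vertex $y$ of neither kind and a set $B\ni y$, and exchange $x\in A$ with $y\in B$. The new pairs are distinct edges that were in no set before. The number of faults drops, a contradiction.
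\end{proof}

\subsection{Constructions via Euler Squares}\label{sub:local}
In this subsection we decompose graphs whose non-edges are confined to a few vertices. The idea is to reduce the problem to a decomposition into complete bipartite graphs. The first lemma adds a part to a complete multipartite graph at polynomial cost.

\begin{lemma}\label{lem:part}
Let $j\ge k^c$, let $p\ge j^c$ be prime, and put $D=(j-1)h$. If $K_j[h]$ is decomposable, then so is $K_{j+1}[D^2p^2]$.
\end{lemma}
\begin{proof}
An Euler Square of index $j,k$ decomposes $K_k[j]$. Delete the vertices of one clique. This partitions $K_k[j-1]$ into $k$-cliques and \emph{short} cliques of size $k-1$, and each vertex lies in $k-1$ short cliques.

Replace each vertex of $K_j[h]$ by $j-1$ copies, and use this partition on every clique of the given decomposition. A vertex of $K_j[h]$ lies in $D/(k-1)$ cliques. So we obtain a partition of $K_j[D]$ in which each vertex $x$ lies in exactly $D$ short cliques. Label these bijectively by $\iota_x(B)\in\Z_D$.

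Now replace each $x$ by $\{x\}\times\Z_p\times\Z_p\times\Z_D$, which gives $K_j[D^2p^2]$. The $k$-cliques are dealt with by \eqref{eq:infl}. Take an Euler Square of index $Dp,j$ on the symbols $\Z_p\times\Z_D$, and write $(f_i(\omega),g_i(\omega))$ for the $i$th entry of a $j$-ad $\omega$. For every short clique $B$, every $\omega$ and all $\alpha,\beta\in\Z_p$, form the clique with vertices
\[
\bigl(x,\ \alpha+i\beta,\ f_i(\omega)+\beta,\ g_i(\omega)+\iota_x(B)\bigr),\qquad x\in B,
\]
where $i\in\{1,\dots,j\}$ is the part containing $x$.

Fix $B$. Two vertices over distinct points of $B$ determine first $\alpha,\beta$ and then $\omega$. Hence these cliques partition the edges over $B$.

Fix $\omega$ instead. Given a vertex, its last coordinate determines $B$, its third determines $\beta$, and its second determines $\alpha$. Hence the cliques with this $\omega$ partition the vertex set.

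Add a new vertex for each of the $D^2p^2$ choices of $\omega$, and adjoin it to all cliques with that $\omega$. This gives the required decomposition.
\end{proof}

Put $J=k^c$. The next lemma fixes an integer $n$ for the rest of this subsection. A \emph{biclique} will mean a copy of $K_{n,n}$.

\begin{lemma}\label{lem:one}
There is a multiple $n=k^{O(1)}$ of $k(k-1)$ with the following property. Let $j\in\{J,J+1\}$, and let $g,u$ be multiples of $2n$ with $g\ge g_0:=2n(J+3)^c$ and $0\le u\le g$. Let $F$ be a graph on $u$ vertices whose edge set is empty or is one biclique. Then $K_j[g]\vee F$ is decomposable.
\end{lemma}
\begin{proof}
By \eqref{eq:power}, $K_J[k^c]$ is decomposable. Apply Lemma~\ref{lem:part} three times, with a prime between $(J+3)^c$ and $2(J+3)^c$. Each application multiplies the part size by an integer exceeding $k^c$. If $h=k^{O(1)}$ is the final part size, then by \eqref{eq:infl} the graph $K_i[h]$ is decomposable for $J\le i\le J+3$.

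Put $\tau=k(k-1)(J+3)^c$ and $n=h\tau$. By \eqref{eq:infl}, $K_j[2n]$ and $K_{j+1}[2n]$ are decomposable. So is $K_j[2n]\vee K_{n,n}$. Indeed, take an Euler Square of index $2\tau,j+2$, give weight $0$ to half the symbols in each of the last two positions, and give weight $h$ to all other symbols.

Finally, partition $V(F)$ into sets of size $2n$, one of which carries the biclique if there is one. In an Euler Square of index $g/(2n),j+1$, give weight $2n$ to the symbols in the first $j$ positions. Replace the symbols in the last position by the sets just chosen and by empty sets. Assign the edges of the biclique to one $(j+1)$-ad that contains its symbol. Each resulting graph is one of the three above.
\end{proof}

\begin{lemma}\label{lem:cells}
There is an absolute constant $C_1$ with the following property. Let $g_1\ge g_0$ and $v\ge(kg_1)^{C_1}$ be multiples of $2n$. Then a set of $v$ vertices can be partitioned into \emph{cells}, whose sizes are multiples of $2n$ and at least $g_1$, so that the edges between cells, together with any edge-disjoint bicliques inside cells, form a decomposable graph.
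\end{lemma}
\begin{proof}
All cell sizes below are multiples of $2n$. Put $g_2=2(J+1)g_1$, and note that $g_1\ge8n(J+1)$.

We first show that any $u\ge g_1$ vertices, with $2n\mid u$, can be split into cells of sizes in $[g_1,g_2]$ so that the graph between cells is decomposable. If $u\le g_2$, use one cell. Otherwise write $u=Jg+u'$ with $2n\mid g$ and $g_1\le u'<g_1+2nJ$. Then $u'<2g_1<g$. Apply Lemma~\ref{lem:one} to $J$ parts of size $g$ and a cell of size $u'$, and use induction inside the $J$ parts.

Now choose a power $t$ of $k$ with $2g_2\le v/((J+1)t)<2kg_2$. Write
\[
v=(J+1)tg+u,\qquad g_1\le u<g_1+2n(J+1)t,
\]
with $2n\mid g$. Then $g_2\le g<2kg_2$. If $C_1$ is large, then $t\ge(J+2)^c$ and $t\ge2(J+1)g^2$.

Split $u$ of the vertices as above into \emph{small} cells. There are at most $u/g_1<1+t/4\le t/2$ of them. Arrange the other vertices in $J+1$ groups, each consisting of $t$ cells of size $g$. The graph between the small cells is decomposable. By \eqref{eq:power}, so is the graph between the cells of any one group.

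For the remaining edges, weight an Euler Square of index $t,J+2$. The symbols in position $i\le J+1$ become the cells of group $i$. Those in the last position become the small cells and at least $t/2$ empty sets.

A cell contains fewer than $g^2$ of the given bicliques. We assign to each biclique its own $(J+2)$-ad through its cell. A small cell uses the $t$ choices that end in its symbol. For the groups, reserve $J+1$ disjoint sets of $g^2$ empty symbols. A cell of group $i$ uses the choices through it that end in the $i$th reserved set. Each resulting graph has the form $K_{J+1}[g]\vee F$ or $K_J[g]\vee F$, and Lemma~\ref{lem:one} applies.
\end{proof}

Bicliques are easier to handle than cliques, because each vertex can partition its own neighbourhood independently of the others.

\begin{lemma}\label{lem:bic}
Let $Y,A,B$ be disjoint sets whose sizes are multiples of $n$, with $|A|\ge n|Y|^2$ and $|B|\ge2n$. Let $F$ be a graph on $Y$ whose degrees are multiples of $2n^2$. Then $F$ together with the complete tripartite graph on $Y,A,B$ can be partitioned into bicliques.
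\end{lemma}
\begin{proof}
Orient $F$ so that each in-degree equals the corresponding out-degree. Orient the other edges from $A$ to $Y\cup B$ and from $Y$ to $B$. It suffices to partition every out-neighbourhood into $n$-sets so that each $n$-set is used by a multiple of $n$ vertices, since these vertices can then be grouped $n$ at a time. We count uses in the free $\Z_n$-module with a basis element $[S]$ for each $n$-set $S$.

Let all vertices of $Y$ use the same partition of $B$; this contributes $0$. Partition their out-neighbourhoods in $F$ arbitrarily, and let $\mathcal S$ be the resulting list of $n$-sets. Its length $|E(F)|/n$ is a multiple of $n$, and each $y\in Y$ lies in a multiple of $n$ of its members. The vertices of $A$ must contribute $-\sum_{S\in\mathcal S}[S]$.

An \emph{exchange} is an element $[P]+[P']-[Q]-[Q']$, where $\{P,P'\}$ and $\{Q,Q'\}$ partition the same $2n$-subset of $Y\cup B$. Any $n$ vertices of $A$ can contribute a given exchange: one uses $P,P'$, the others use $Q,Q'$, and all partition the rest of $Y\cup B$ alike. They can also contribute $0$. So we may use up to $|Y|^2$ exchanges.

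Choose distinct $z_1,\dots,z_n\in B$ and an $(n-1)$-set $Z\subset B$ avoiding them. For $S=\{y_1,\dots,y_n\}\in\mathcal S$, put $S_i=\{y_1,\dots,y_i,z_{i+1},\dots,z_n\}$. The $n$ exchanges
\[
[S_{i-1}]+[Z\cup\{y_i\}]-[S_i]-[Z\cup\{z_i\}]
\]
have the sum
\[
[S_0]-[S]+\sum_{y\in S}[Z\cup\{y\}]-\sum_{i=1}^n[Z\cup\{z_i\}].
\]
When this is summed over $\mathcal S$, everything except $-\sum[S]$ vanishes modulo $n$. We have used $|E(F)|\le|Y|^2$ exchanges.
\end{proof}

\begin{proposition}\label{prop:local}
There is an absolute integer $C_0\ge8$ with the following property. Let $\ell\ge k$ and $m\ge\ell^{C_0}$. If $G$ is a divisible graph on $m$ vertices whose non-edges all lie inside a set of $\ell$ vertices, then $G$ is decomposable.
\end{proposition}
\begin{proof}
Enlarge the given set to a set $W$ of size $w<\ell+2n$ such that $2n$ divides $v=m-w$. Choose a multiple $s=\ell^{O(1)}$ of $2n$ with $s\ge g_0$ and
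\begin{equation}\label{eq:s}
s-kw>4kn^2(kw+2kn^2).
\end{equation}
Put $\rho=4ns$ and $g_1=(4\rho+3)s$. If $C_0$ is large, Lemma~\ref{lem:cells} partitions the vertices outside $W$ into cells. Split each cell into at least $4\rho+3$ \emph{pieces}, whose sizes are multiples of $2n$ in $[s,2s)$.

For a piece $Y$, let $G_Y$ consist of all edges inside $Y$ or between $Y$ and $W$. For one piece $Y_0$, include also the edges of $G[W]$. The graph between the pieces is divisible, since its degrees are multiples of $2n$. For $Y\ne Y_0$, the degrees of $G_Y$ are $|Y|$ on $W$ and $|Y|-1+w\equiv m-1\equiv0\pmod{k-1}$ on $Y$, and their sum is a multiple of $|Y|$. So these graphs are divisible, and by subtraction so is $G_{Y_0}$.

We remove $k$-cliques from each $G_Y$ in three stages.
\begin{enumerate}
\item If $Y=Y_0$, complete each edge of $G[W]$ to a clique with its own $k-2$ vertices of $Y$.
\item Take each $x\in W$ in turn. The number of its remaining neighbours in $Y$ is a multiple of $k-1$ and is at least $s-kw$. Partition them into unused $(k-1)$-cliques by Lemma~\ref{lem:deg} with $R=1$, and adjoin $x$ to each.
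\item What remains is a divisible graph on $Y$, with degrees $d_y$ say. Choose $r_y\in\{1,\dots,2n^2\}$ congruent to $d_y/(k-1)$ modulo $2n^2$. Then $k\mid\sum r_y$. By Lemma~\ref{lem:deg}, remove $k$-cliques so that $r_y$ of them contain $y$.
\end{enumerate}
Before the third stage each $y\in Y$ lies in at most $w$ removed cliques, so the deficiency inside $Y$ is at most $kw$. Thus \eqref{eq:s} justifies all three stages. We are left with a graph $F_Y$ on $Y$ whose degrees are multiples of $2n^2$.

Index the pieces of a cell as $Y_i$, $i\in\Z_p$, where $p\ge4\rho+3$. For each $i$ apply Lemma~\ref{lem:bic} to $F_{Y_i}$, with
\[
A=Y_{i-1}\cup\dots\cup Y_{i-\rho},\qquad B=Y_{i+\rho+1}.
\]
The pairs of pieces used for one $i$ have the index differences $1,\dots,2\rho+1$, once each. These are less than $p/2$, so no pair is used for two values of $i$. Every unused pair of pieces spans a complete bipartite graph, which splits into bicliques.

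All edges meeting $W$ are now covered, and the remaining edges inside cells are partitioned into bicliques. Lemma~\ref{lem:cells} completes the decomposition.
\end{proof}

\noindent{\bf Remark 1:} With $\ell=k$, we obtain a Steiner system with block size $k$ whenever $K_m$ is divisible and $m\ge k^{C_0}$. As $C_0$ is absolute, this may be used for other block sizes as well.

\subsection{Column extension of an arbitrary sparse matrix}\label{sub:ext}
We now allow up to $m/k^{C}$ non-edges at every vertex, in arbitrary positions. The graph will be cut into small graphs covered by Proposition~\ref{prop:local}. The difficulty is to make all of them divisible at once. For this purpose neighbouring graphs share a reservoir of edges, which the next lemma distributes.

\begin{lemma}\label{lem:split}
Let $\Gamma$ have $N$ vertices and deficiency at most $\Delta$. Let $\theta_1,\dots,\theta_r$ be integer vectors on $V(\Gamma)$, each with even sum, such that $\deg\Gamma-\sum\theta_i$ is null. If $N>4k^2(\Delta+(r+1)k^2)$, then $\Gamma$ is an edge-disjoint union of graphs $\Gamma_1,\dots,\Gamma_r$ with every $\deg\Gamma_i-\theta_i$ null.
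\end{lemma}
\begin{proof}
Reduce the entries of each $\theta_i$ modulo $k(k-1)$ into $\{1,\dots,k(k-1)\}$. This changes $\theta_i$ by a null vector and keeps its sum even. Remove $\Gamma_1,\dots,\Gamma_{r-1}$ in turn, with exactly these degrees, by Lemma~\ref{lem:deg} with $\kappa=2$. Let $\Gamma_r$ be what remains.
\end{proof}

A \emph{network} is a connected graph in which each node $\nu$ is given a set $X_\nu$, subject to two conditions. Adjacent nodes have intersecting sets, and for every point $x$ the nodes whose sets contain $x$ induce a connected subgraph. Each node holds an integer vector supported on its set. A \emph{move} transfers a vector with even sum, supported on $X_\nu\cap X_{\nu'}$, from $\nu$ to an adjacent node $\nu'$.

\begin{lemma}\label{lem:bal}
Suppose that the vectors held in a network have even sums and a null total. If $k$ is even, or if all their entries are even, then some sequence of moves makes every vector null.
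\end{lemma}
\begin{proof}
Adding a null vector at a node affects neither the total being null nor the conclusion. If $k$ is even, pair the odd entries of each vector, and add $(k-1)(\one_{\{x\}}-\one_{\{y\}})$ for each pair $x,y$. So in both cases we may assume that all entries are even.

For each point $x$, move all the $x$-entries to a single node. Every entry is now even and a multiple of $k-1$. Take a rooted spanning tree and work from the leaves towards the root. A node whose vector has sum $b$ passes $b\one_{\{x\}}$ to its parent, where $x$ is a common point. All entries stay even multiples of $k-1$, and every node except the root ends with sum $0$. The vector at the root is null because the total is null.
\end{proof}

\begin{proposition}\label{prop:aff}
There are a prime $q=k^{O(1)}$ and a number $\eta>0$ with $1/\eta=k^{O(1)}$ such that the following holds. If $N=q^d\ge\eta^{-3}$, then every divisible graph $G$ with at most $N$ vertices and minimum degree at least $(1-\eta)N$ is decomposable.
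\end{proposition}
\begin{proof}
By Linnik's theorem \cite{Linnik}, the least prime congruent to $1$ modulo $b$ is $b^{O(1)}$. Let $q$ be this prime for $b=k^{C_0}(k-1)$. By Remark~1, $K_q$ is decomposable. Put
\[
a=2C_0,\qquad S=q^a,\qquad\gamma=S^{-7},\qquad\eta=S^{-8}.
\]

\textbf{Step 1: The template.}
By Dirac's theorem, $G$ has a Hamilton path $\Pi$. Add isolated dummy vertices to reach $N$ vertices, and identify the vertices with $\F_q^d$ by a uniformly random bijection. An affine line is \emph{clean} if it is a clique of $G-E(\Pi)$, and \emph{dirty} otherwise.

Fix $x\in V(G)$ and condition on its position. Exposing the points of a line through $x$ one at a time shows that the line is dirty with probability at most $q^2(\eta N+2)/(N-q)\le\gamma/2$. There are $L=(N-1)/(q-1)\ge N/q$ such lines. Transposing two other vertices changes the number of dirty ones by at most $2$. By Azuma's inequality, more than $\gamma L$ of them are dirty with probability at most
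\[
\exp\bigl(-\gamma^2L^2/(32N)\bigr)\le\exp(-\eta^2N)<1/N.
\]
So we can fix a bijection for which every vertex of $G$ is on at most $\gamma L$ dirty lines.

Let $F$ consist of the edges of $G$ on dirty lines. It has maximum degree at most $\gamma N$. It is connected because it contains $\Pi$, and it is divisible because each clean line is.

\textbf{Step 2: An abstract system of triangles.}
Call the vertices of $G$ \emph{real}. We introduce new symbols, called \emph{free points}, which will be placed in $\F_q^d$ in Step~3.

Complete each edge of $F$ to a $k$-clique with its own $k-2$ free points. Let $F'$ consist of the edges of these cliques that are not in $F$. Then $F'$ is connected and divisible, and none of its edges joins two real vertices. Form the following triangles.
\begin{itemize}
\item[(i)] For each edge $f=xy$ of $F'$, take a new free point $u_f$ and the triangle $\{x,y,u_f\}$.
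\item[(ii)] For each vertex $x$ of $F'$, list its edges as $f_1,\dots,f_r$ and take $\{x,u_{f_i},u_{f_{i+1}}\}$ for $1\le i<r$.
\item[(iii)] If $k$ is odd, all degrees of $F'$ are even. The pairs $u_{f_i}u_{f_{i+1}}$ of (ii) with $i$ odd then form disjoint cycles covering the points $u_f$. Triangulate each cycle $w_1\dots w_t$ by the triples of consecutive terms of $w_1,w_2,w_t,w_3,w_{t-1},\dots$.
\end{itemize}
A \emph{side} is a pair contained in a triangle. Each triangle has at most one real vertex, and each side lies in at most three triangles. A free point lies in at most $3k$ triangles, and a real vertex in at most $2k\gamma N$. The number of triangles is at most $4|E(F')|\le k^2\gamma N^2$.

The incidence graph of sides and triangles, with each node given its own set of points, is a network. Indeed, the nodes containing a vertex of $F'$ are linked by (ii). Those of types (i) and (ii) containing $u_f$, where $f=xy$, are linked through the sides $xu_f$ and $yu_f$. The triangles of type (iii) containing $u_f$ form a fan that shares a side at $u_f$ with a triangle of type (ii). The whole graph is connected because $F'$ is.

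Let a side $\sigma$ hold $d_\sigma=-\one_\sigma$ if $\sigma\in E(F')$ and $d_\sigma=0$ otherwise. Let the triangles hold $0$. The total is $-\deg F'$, which is null.

If $k$ is odd, we first make all entries even. Consider the triangles of type (i), those of type (ii) with $i$ odd, and those of type (iii). A side lies in an odd number of them exactly when it is an edge of $F'$. So it suffices to move $\one_\sigma$ into each of these triangles from each of its three sides $\sigma$.

Now Lemma~\ref{lem:bal} applies for either parity of $k$. Let $\theta_{\sigma T}$ be the net vector moved from the side $\sigma$ to the triangle $T$. It is supported on $\sigma$ and has even sum, and
\begin{equation}\label{eq:flow}
\sum_{\sigma\subset T}\theta_{\sigma T}\quad\text{and}\quad d_\sigma-\sum_{T\supset\sigma}\theta_{\sigma T}\quad\text{are null}
\end{equation}
for every $T$ and every $\sigma$ respectively.

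\textbf{Step 3: Placing the free points.}
Give each triangle $a-2$ further free points of its own. Consider the formal affine space over $\F_q$ that has all real vertices and free points as an affine basis. Let $A_T$ be the span of the $a+1$ points belonging to $T$, so that $|A_T|=S$. Let $\mathcal L$ be the set of formal lines contained in some $A_T$. A line lies in two of the spaces $A_T$ only if it is spanned by a common side.

Let $\phi$ be the affine map to $\F_q^d$ that fixes the real vertices and sends the free points to independent uniform points. We claim that, with positive probability, $\phi$ maps the members of $\mathcal L$ onto distinct clean lines.

Let $\lambda\in\mathcal L$. If $\lambda$ contains a real vertex, then any other point of $\lambda$ has a uniform image. If it does not, then any two of its points have linearly independent vectors of free coefficients, because $A_T$ involves at most one real vertex. Their images are then independent and uniform. In both cases the event $E_\lambda$ that $\phi(\lambda)$ is not a clean line has probability at most $\eta+1/N+\gamma\le3\gamma$.

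For $\lambda'\ne\lambda$, let $E_{\lambda\lambda'}$ be the event $\phi(\lambda)=\phi(\lambda')$. Call two lines \emph{linked} if some free point occurs with a nonzero coefficient in both. A line is linked to at most $3k(a+1)S^2\le S^3$ lines, itself included.

\emph{Case 1: $\lambda'$ is linked to $\lambda$.} Pick $\beta\in\lambda'\setminus\lambda$. For $\alpha\in\lambda$, the difference $\beta-\alpha$ either has a nonzero free coefficient or is a nonzero multiple of the difference of two distinct real vertices. So $\phi(\alpha)=\phi(\beta)$ has probability $1/N$ or $0$. Hence $\Pr(E_{\lambda\lambda'})\le q/N$.

\emph{Case 2: $\lambda'$ is not linked to $\lambda$.} The images are independent, so condition on $\phi(\lambda)$. There are at most $k^2\gamma N^2S^2$ lines $\lambda'$ without a real vertex, and each has probability at most $(q/N)^2$. A line with a real vertex contributes only if that vertex lies in $\phi(\lambda)$. There are at most $2kq\gamma NS^2$ such lines, and each has probability at most $q/N$.

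The events that name a given $\lambda$ therefore have total probability at most
\[
3\gamma+S^3q/N+(k^2+2k)q^2S^2\gamma\le S^3\gamma.
\]
An event names at most two lines. So the events sharing a free point with it have total probability at most $2S^6\gamma<1/8$. The asymmetric Lov\'asz Local Lemma \cite{MR} states that all events can be avoided if each has probability at most $1/8$ and is mutually independent of all others outside a set of total probability at most $1/4$. This proves the claim. Fix such a map $\phi$. It is injective on every $A_T$, since it collapses no line.

\textbf{Step 4: The decomposition.}
The images of the $k$-cliques of Step~2 are edge-disjoint cliques of $G$. They cover $F$ and the edges $\phi(\sigma)$ with $\sigma\in E(F')$. Each clean line outside $\phi(\mathcal L)$ is a decomposable $K_q$.

For a side $\sigma$, let $\Gamma_\sigma$ consist of the uncovered edges on the line through $\phi(\sigma)$. Transport all vectors by $\phi$. Then $\deg\Gamma_\sigma-d_\sigma$ is null. By \eqref{eq:flow} and Lemma~\ref{lem:split}, with $\Delta=1$, $r\le3$ and $q>k^8$ vertices, $\Gamma_\sigma$ splits into graphs $\Gamma_{\sigma T}$ with $\deg\Gamma_{\sigma T}-\theta_{\sigma T}$ null.

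Let $G_T$ be the complete graph on $\phi(A_T)$, with the edges on its three side lines replaced by the graphs $\Gamma_{\sigma T}$. The graphs $G_T$ partition the remaining edges, and they are divisible by \eqref{eq:flow}. Each has $S\ge(3q)^{C_0}$ vertices, and its non-edges lie among $3q$ of them. Proposition~\ref{prop:local} decomposes them all.
\end{proof}

Removing the restriction on the number of vertices gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge3$ and all $m$, every divisible graph on $m$ vertices with minimum degree at least $(1-k^{-C})m$ can be partitioned into $k$-cliques.
\end{theorem}
\begin{proof}
Let $G$ be such a graph. Its degrees are at most $m-1$, so $m\ge k^C$. Take $q,\eta$ from Proposition~\ref{prop:aff} and put $Q=\lceil8/\eta\rceil$. Choose a power $N$ of $q$ with $Q^{C_0}\le Qm/N<qQ^{C_0}$. Then choose $P\equiv1\pmod{Q(Q-1)}$ with
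\[
(1+1/Q)\,Qm/N\le P\le(1+2/Q)\,Qm/N.
\]
The numbers $Q$, $P$ and $m/N$ are at most $k^{O(1)}$, with an exponent independent of $C$. All size conditions below therefore hold when $C$ is large.

By Remark~1 there is a Steiner system with block size $Q$ on $\{1,\dots,P\}$. Partition $V(G)$ into classes $V_1,\dots,V_P$ of sizes $\lfloor m/P\rfloor$ or $\lceil m/P\rceil$. A class has at most $N/Q$ vertices, and any $Q$ classes together have at least $(1-3/Q)N$.

If $k$ is odd, we first arrange that an even number of edges joins any two classes. Whenever this fails for $V_i,V_j$ with $2\le i<j$, remove a clique with one vertex in each of them and $k-2$ vertices in $V_1$. These at most $P^2$ cliques can be chosen greedily to be vertex-disjoint. All degrees are even, so the number of edges between $V_i$ and $V_1$ is then even too. For either parity of $k$, the remaining graph, still denoted by $G$, is divisible and has deficiency at most $\Delta=k^{-C}m+k$.

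For a block $B$, let $G_B$ consist of the edges between distinct classes indexed by $B$. The incidence graph of points and blocks is a network, with $X_i=V_i$ and $X_B=\bigcup_{i\in B}V_i$. Let $i$ hold $\deg G[V_i]$ and let $B$ hold $\deg G_B$.

If $k$ is odd, the restriction of $\deg G_B$ to each $V_i$ has even sum. Moving all these restrictions to the nodes $i$ makes every entry even. Thus Lemma~\ref{lem:bal} applies in both cases. Let $\theta_{iB}$ be the net vector moved from $i$ to $B$. By Lemma~\ref{lem:split} with $r\le P$, split $G[V_i]$ into graphs $\Gamma_{iB}$ with $\deg\Gamma_{iB}-\theta_{iB}$ null.

The graphs $G_B\cup\bigcup_{i\in B}\Gamma_{iB}$ partition $G$ and are divisible. Each has at most $N$ vertices and minimum degree at least $(1-4/Q)N-\Delta\ge(1-\eta)N$. Proposition~\ref{prop:aff} decomposes them.
\end{proof}

We now return to sensing matrices. Put $\varepsilon=1$ if $k-1$ divides $m-1$ but $k(k-1)$ does not divide $m(m-1)$, and $\varepsilon=0$ otherwise. Define
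\[
M(m,k)=\left\lfloor\frac mk\left\lfloor\frac{m-1}{k-1}\right\rfloor\right\rfloor-\varepsilon.
\]
This is the value found in \cite{CY,CCLW} for fixed $k$ and large $m$.

\begin{theorem}\label{thm:ext}
There is an absolute constant $C'\ge3$ such that the following holds for all $k\ge3$ and $m\ge k^{C'}$. Let $\Phi$ be a $k$-matrix with $m$ rows, possibly without columns, that has at most $m/k^{C'}$ ones in each row. Then $\Phi$ extends to a $k$-matrix $[\Phi\ \Psi]$ of size $m\times M(m,k)$. No $k$-matrix with $m$ rows has more columns.
\end{theorem}
\begin{proof}
Write $m-1=r(k-1)+d$ with $0\le d<k-1$, and $mr=kU+b$ with $0\le b<k$. Then $M(m,k)=U-\varepsilon$, and $\varepsilon=1$ exactly when $d=0$ and $b>0$.

The upper bound is standard. A row has at most $r$ ones, so there are at most $U$ columns. Suppose that $\varepsilon=1$ and that there are $U$ columns. The graph of uncovered pairs has degree sum $(k-1)b$, and its degrees are multiples of $k-1$. It thus has between $1$ and $k-1$ non-isolated vertices, each of degree at least $k-1$, which is impossible.

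For the extension, let $\Gamma$ be the graph of pairs not covered by $\Phi$. Its deficiency is at most $km/k^{C'}$. We choose a subgraph $L$ in which $b+\varepsilon k$ vertices have degree $d+k-1$ and the others have degree $d$. The sum of these degrees is
\[
m(m-1)-k(k-1)M(m,k),
\]
which is even. If $d\ge1$, then $L$ exists by Lemma~\ref{lem:deg}. If $d=b=0$, it is empty. If $d=0<b$, find a clique of $\Gamma$ on $b+k$ vertices greedily and take a $(k-1)$-regular graph on it.

The graph $\Gamma-E(L)$ is divisible, and for large $C'$ Theorem~\ref{thm:main} decomposes it. Let $\Psi$ be the incidence matrix of the cliques. The columns of $[\Phi\ \Psi]$ cover exactly the pairs outside $L$, so there are $M(m,k)$ of them.
\end{proof}

\noindent{\bf Remark 2:} The extension keeps the coherence bound $1/k$ and the RIP guarantee of Section~\ref{sec:2}. If zero rows may be added, no sparsity assumption is needed. Any $k$-matrix with $m_0$ rows, including any Euler Square matrix of \cite{NJS}, is a corner of a $k$-matrix of maximum column size for every row size $m\ge k^{C'}m_0$.

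\section{Comparison with existing results}\label{sec:4}
The theorem of \cite{GKLMO,Montgomery} tolerates a deficiency of order $m/k$, but needs $m$ to be large in terms of $k$. Theorem~\ref{thm:main} works for polynomial $m$, but tolerates only $m/k^C$. It is natural to ask whether both advantages can be had together. They cannot, because there are too few decompositions.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ with the following property. Suppose that $K_m$ is divisible, $m\ge k^4$ and $C_2\ln^2m\le k$. Then some divisible graph on $m$ vertices with deficiency at most $C_2mk^{-2}\ln^2m$ is not decomposable.
\end{theorem}
\begin{proof}
We take $C_2$ large, which forces $k$ to be large. Let $\Delta$ be the largest multiple of $k(k-1)$ not exceeding $C_2mk^{-2}\ln^2m$. Then
\[
\tfrac12C_2mk^{-2}\ln^2m\le\Delta\le m/k.
\]

\textbf{Step 1: There are many divisible graphs.}
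Put $m'=\lfloor m/2\rfloor$ and fix two disjoint $m'$-sets of vertices. Deleting a $\Delta$-regular bipartite graph on these sets from $K_m$ leaves a divisible graph.

A $t$-regular bipartite graph has at least $t!$ perfect matchings \cite{Hall}. So there are at least $((m'-\Delta)!)^\Delta$ sequences of $\Delta$ disjoint perfect matchings between the two sets. Each graph is the union of at most $\Delta^{\Delta m'}$ such sequences. The logarithm of the number of graphs is therefore at least
\begin{equation}\label{eq:many}
\Delta\Bigl(m'\ln\frac{m'-\Delta}{e\Delta}-\Delta\ln m\Bigr)\ge\frac{\Delta m\ln k}4.
\end{equation}

\textbf{Step 2: There are few decomposable graphs.}
Take a decomposition of a graph of deficiency at most $\Delta$, and number its cliques. Choose $h\ge0$ with $32\ln m\le k2^{-h}<64\ln m$, and put $\tau_i=2^{i-h}$.

There are vertex sets $U_0\subseteq\dots\subseteq U_h$, with $U_h$ the whole vertex set, such that $|U_i|\le2\tau_im$ and every clique has at least $k\tau_i/2$ vertices in $U_i$. To see this, give the vertices independent uniform labels in $[0,1]$, and let $U_i$ consist of those with label at most $\tau_i$. By Chernoff's bounds, each of the fewer than $m^3$ requirements fails with probability at most $m^{-4}$.

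We encode the decomposition. Record the sets $U_i$. For each $x\in U_0$, record a list of the cliques through $x$, padded by repetitions to length $\lfloor3m/k\rfloor$. This determines the trace of every clique on $U_0$.

Suppose that the traces on $U_i$ are known, and let $x\in U_{i+1}\setminus U_i$. The traces of the cliques through $x$, together with the non-neighbours of $x$ in $U_i$ as singletons, partition $U_i$ into at most $3m/k$ parts. A clique avoiding $x$ has at most one vertex in each part, so it meets at least $k\tau_i/2$ parts. It is missed by a list of
\[
t_i=\lceil12m\ln m/(k^2\tau_i)\rceil
\]
independent random parts with probability at most $m^{-2}$. Hence some list of $t_i$ parts meets every clique avoiding $x$. Record this list, naming each part by a clique or a vertex.

The cliques through $x$ are exactly those that are named in the list or are disjoint from all listed parts. So these records determine the traces on $U_{i+1}$, and by induction the whole decomposition.

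The total length of the lists is at most
\[
\frac{6\tau_0m^2}k+\sum_{i<h}4\tau_imt_i=O(m^2k^{-2}\ln m\ln k).
\]
Each entry has at most $m^2$ possible values, and there are at most $(h+1)^m$ choices of the sets $U_i$. The logarithm of the number of decomposable graphs is thus $O(m^2k^{-2}\ln^2m\ln k)$, with a constant independent of $C_2$. For large $C_2$ this is smaller than \eqref{eq:many}.
\end{proof}

\noindent{\bf Remark 3:} The graph $K_m$ is divisible whenever $m\equiv1\pmod{k(k-1)}$. Hence the exponent in the degree condition of Theorem~\ref{thm:main} cannot be less than $2$, even if $m$ is required to exceed an arbitrary fixed power of $k$. Likewise, fix $a>0$ and suppose that minimum degree $(1-a/k)m$ suffices for all $m\ge m_0(k)$. Then $m_0(k)\ge\exp(c_a\sqrt k)$ for some $c_a>0$ and all large $k$. The superpolynomial size requirement in \cite{GKLMO,Montgomery} is therefore not an artefact of the proofs.

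\section{Completion of partial Euler Squares}\label{sec:5}
The column extension also applies to Euler Squares themselves. A \emph{partial} Euler Square of index $s,k$ is an $s\times s$ array in which some cells hold $k$-ads on $s$ symbols. With the row and the column counted as two more positions, any two of the resulting $(k+2)$-ads must agree in at most one position.

Embeddings of polynomial order are known for two squares \cite{DY}. For fixed $k$, embeddings of order linear in $s$ follow from \cite{BKLOT} when the order is large in terms of $k$. The next result is linear in $s$ and polynomial in $k$ at the same time.

\begin{corollary}
For all $s\ge1$ and $k\ge3$, every partial Euler Square of index $s,k$ is contained in an Euler Square of index $n,k$ for some $n\le k^{O(1)}s$.
\end{corollary}
\begin{proof}
Put $\kappa=k+2$ and take a prime $q$ with $\kappa\le q\le2\kappa$. Use disjoint alphabets in the $\kappa$ positions. The filled cells become at most $s^2$ sets of size $\kappa$. Any two share at most one point, and each point lies in at most $s$ of them.

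Enlarge these sets to size $q$, one point at a time, from a pool of $2q^2s$ new points, keeping both properties. This is possible because at each step at most $q^2s$ points lie in a set meeting the current one, and at most $qs$ points already lie in $s$ sets.

Let $n$ be the least integer with $n\ge q^{C'}s$ and $n\equiv1\pmod{q(q-1)}$. By Theorem~\ref{thm:ext} with $q$ in place of $k$, the enlarged sets are blocks of a Steiner system on $n$ points.

Identify each block with $\F_q$. For an enlarged set, do so in such a way that its original entries are $0,1,\dots,\kappa-1$ in order. Take from each block the $\kappa$-ads $(\alpha+i\beta)_{i=0}^{\kappa-1}$ with $\beta\ne0$, and add the $n$ constant $\kappa$-ads. In any two positions every ordered pair of points occurs once, and the given $\kappa$-ads are present. Renaming the symbols in each position gives the required Euler Square.
\end{proof}

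\section{Concluding Remarks}\label{sec:6}
Starting from Euler Squares of all large orders, we have proved a minimum degree theorem for clique decompositions in which both the order and the permitted deficiency depend polynomially on $k$. It extends every sufficiently sparse $k$-matrix to the exact maximum column size, for all row sizes $m\ge k^{C'}$.

The constants produced by the proof are very large, and Section~\ref{sub:ext} uses random choices. The results are therefore existence theorems and not practical constructions. For polynomial $m$, the best exponent in the degree condition lies between $2$ and $C$, and we have not determined it.

\end{document}
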